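# Lower Bounds on Cost-Independent State-Space Relaxations for the Pickup and Delivery Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation algorithms for the pickup and delivery problem with time windows (PDPTW) store in each label the set of requests on board. We show that a state-space relaxation chosen independently of the routing costs cannot compress this set much without a nearly complete loss of the bound in the worst case. With $n$ unit requests and capacity $Q$, the standard non-elementary pricing problem has $(n/Q)^{(1+o(1))Q}$ states. For fixed $\alpha>0$ and $n/Q$ a large power of two, every cost-independent relaxation with at most $(n/Q)^{(1-\alpha)Q}$ states loses a factor $\Omega(n/Q)$ for some placement of the nodes on a line, before cuts are added. A second family of instances has time windows and at most $h+1$ requests on board, for fixed $h\ge2$. There, dividing the maximum number of states per node and time by the constant $30^h$ loses a factor $\Omega(n/\log^2 n)$ for some costs satisfying the triangle inequality. This holds with all the cuts of Ropke and Cordeau, with which the loss is never more than $3n$. For other parameter values, arbitrary branching on arc variables needs $2^{\Omega(n)}$ nodes to come within a prescribed constant factor of the standard root bound.

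**Keywords.** Pickup and delivery, column generation, state-space relaxation, valid inequalities, lower bounds.

## 1 Introduction

The *Pickup and Delivery Problem with Time Windows* (PDPTW) asks for vehicle routes of minimum cost that carry each of $n$ loads from its origin to its destination, within time windows and vehicle capacity. Its leading exact algorithms generate the columns of a set partitioning model by dynamic programming. A partial route has two things to remember: the requests it has visited, and the requests that are *open*, i.e., picked up but not yet delivered.

The first set is routinely relaxed. For classical routing problems, this is done by the state-space relaxations of Christofides et al. (1981), the cycle elimination of Irnich and Villeneuve (2006) and the *ng*-routes of Baldacci et al. (2011). For the PDPTW, Ropke and Cordeau (2008) compared the elementary pricing problem, SP1, with the problem SP2 of Dumas et al. (1991), which drops the visited set. They found the two bounds to be close.

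The open set is kept in SP2, and also in the later bidirectional algorithms of Gschwind et al. (2018). Ropke and Cordeau report, citing Ropke and Pisinger (2007), that SP2 is still strongly $\mathcal{NP}$-hard. They also point out that one may relax the pricing problem further and remove the resulting infeasible solutions with cuts, as was done by Ropke (2005). It is thus natural to ask whether a smaller state space can retain a useful part of the SP2 bound. One could, for example, remember only some open requests, count them by class, or store a hash value of the open set.

The earlier lower bounds known to us do not answer this question. Hardness results such as those of Ropke and Pisinger (2007) and Spliet (2023) concern the exact solution of a given pricing problem. The closest result is by You (2026), who proved that *ng*-routes need exponentially many states to approach the elementary bound on certain instances. It applies to one family of relaxations of the visited set, and a different small relaxation succeeds on the same instances.

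We consider all finite state spaces that generate every feasible route. The state space may depend on the loads, time windows and travel times, but it must be fixed before the costs are known. This is the usual convention in lower bounds for linear formulations (see Braun et al., 2015). We make three contributions.

1. On capacitated instances without cuts, any constant relative reduction of the exponent in the number of states loses a factor $\Omega(n/Q)$, for costs given by distances on a line (Proposition 1). For the integer master problem, this is the order of the loss caused by ignoring pairing, precedence and capacity entirely.
2. On instances with time windows and a bounded number of requests on board, a constant-factor reduction in the states per node and time loses a factor $n^{1-o(1)}$ when depot arcs are free, and $n^{1/2-o(1)}$ on a line. All the inequalities of Ropke and Cordeau may be added (Proposition 4 and Corollary 1).
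3. On instances of the same family, branching on arc variables needs exponentially many nodes to repair the loss.

The proofs use some known ideas. Joining two walks at a common state is the fooling set argument for finite automata (Birget, 1992). By itself, it yields one infeasible column, which the master problem may be unable to use. The main work here is to find many errors that cancel exactly, so that every node is still covered once. The parity gadget of Section 5 follows Jeroslow (1975) and Kaibel and Weltge (2015), and the use of midpoints to bound tree size follows Dey et al. (2023).

Section 2 defines the relaxations, and Section 3 treats the capacitated instances. Section 4 identifies a property shared by the known valid inequalities, which Section 5 uses to analyze branch-and-cut-and-price. Section 6 explains why independence from the costs must be assumed.

## 2 Mathematical Formulation

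### 2.1 Notation

Request $i\in P=\{1,\dots,n\}$ has pickup node $i$ and delivery node $n+i$, and $D$ is the set of delivery nodes. Routes start at node $0$ and end at node $2n+1$. No arc enters $0$ or leaves $2n+1$. An *instance* consists of the loads, the capacity $Q$, the time windows $[a_i,b_i]$ and the travel times $t_{ij}$, which include service at $i$. The costs $c_{ij}\ge0$ are given separately. Times and costs satisfy the triangle inequality.

A *feasible route* is an elementary path from $0$ to $2n+1$ that satisfies the pairing, precedence, capacity and time window constraints. The fleet is unlimited, and every single-request route is assumed feasible. Logarithms are in base 2.

### 2.2 Pricing networks

We identify a dynamic program with its state graph (see de Lima et al., 2022). Let $H$ be a finite directed graph in which each vertex, or *state*, carries a node $i$ and a time in $[a_i,b_i]$. A *run* is a walk in $H$ from a state at node $0$ to a state at node $2n+1$, with no other depot state. Its sequence of nodes is a *column*.

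We call $H$ a *pricing network* if every feasible route is a column. Nothing else is required. In particular, $H$ may have cycles, and a column may have several runs. The *size* of $H$ is its number of states. Its *width* is the largest number of states with the same node and time. Both quantities describe the state space before any cost-based dominance rule is applied.

The states of the SP2 network are the triples (node, earliest service time, open set) that occur on some SP2 path. Such a path respects capacity and time windows, picks up only requests that are not open, delivers only open requests, and ends with none open. It may serve a request several times.

### 2.3 Set partitioning formulation

Let $\Omega_H$ be the set of columns of $H$. For $p\in\Omega_H$, let $c_p$ be its cost and $a_{ip}$ its number of visits to node $i$. The master problem is

$$z_H=\min\Big\{\sum_{p\in\Omega_H}c_py_p:\ \sum_{p\in\Omega_H}a_{ip}y_p=1\ \ \forall i\in P\cup D,\ \ y\ge0\Big\}.\tag{1}$$

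The rows for $D$ are redundant for SP1 and SP2, but they strengthen the model when pairing is relaxed. We write $z_H^{\rm int}$ for the integer optimum of (1), $z_1$ and $z_2$ for the SP1 and SP2 bounds without cuts, and $z^*$ for the PDPTW optimum. Thus $z_2\le z_1\le z^*$. A solution $y$ defines an arc vector $x$, where $x_{ij}$ is the total weight of the traversals of arc $(i,j)$.

The next lemma is the usual flow bound for dial-a-ride problems (see Charikar and Raghavachari, 1998).

**Lemma 1.** Let $P'\subseteq P$. If no SP2 column has more than $h$ requests of $P'$ open at once, then $z_2\ge\frac1h\sum_{i\in P'}c_{i,n+i}$.

**Proof.** Each visit to $i\in P'$ starts a subpath that ends at $n+i$, along which $i$ is open. This subpath costs at least $c_{i,n+i}$, and each arc traversal belongs to at most $h$ such subpaths. Hence $hc_p\ge\sum_{i\in P'}a_{ip}c_{i,n+i}$. Multiply by $y_p$ and sum over $p$. □

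## 3 Relaxations of the Capacitated Pricing Problem

Let $I(Q,m)$ be the instance with $n=mQ$ unit requests, capacity $Q$, zero travel times and all windows equal to $[0,0]$. Its SP2 network has $2+2\sum_{j\le Q}j\binom nj$ states. This number lies between $m^Q$ and $2+2Q(em)^Q$, so it is $m^{(1+o(1))Q}$ as $m\to\infty$, uniformly in $Q$.

Fix $\alpha\in(0,1)$ and put $\varepsilon=2^{-28/\alpha}/9$. Let $m$ be a power of two, and let $b$ be the power of two with $\log m\le b<2\log m$. We assume that $m$ is large enough, in terms of $\alpha$ only, to satisfy

$$6b\le m,\qquad b\ge 2e/\alpha,\qquad 32\,e\,b\,m^{-\alpha/2}\le2^{-12}.\tag{2}$$

Put $u=bQ$ and $g=m/b$, so that $gu=n$. Throughout this section, $H$ is a pricing network for $I(Q,m)$ of size $M\le m^{(1-\alpha)Q}$. Note that $M\le2^u$.

### 3.1 Splicing two routes

Divide $P$ into halves $P_0$ and $P_1$. Let $\mathcal S$ be the set of sequences $S=(S_1,\dots,S_m)$ in which $S_t$ is a $Q$-subset of $P_{t\bmod 2}$. A sequence is a *plan* if its sets are pairwise disjoint. The number of plans is

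$$\frac{((n/2)!)^2}{(Q!)^m}\ \ge\ e^{-n}\Big(\frac{(n/2)^Q}{Q!}\Big)^m\ \ge\ e^{-n}|\mathcal S|.\tag{3}$$

A plan defines a feasible route $R(S)$ made of $m$ *trips*. Trip $t$ picks up $S_t$ and then delivers $S_t$, both in increasing order. Let $t_S(i)$ be the trip that serves request $i$.

Group the trips into $g$ *blocks* of $b$ consecutive trips. The $b$ sets of a block form a *word*. Since $b$ is even, all blocks have the same set $\mathcal W$ of possible words, and $\mathcal S=\mathcal W^g$. A word is *simple* if its sets are pairwise disjoint.

A word $w$ *fits* a pair of states $\omega=(\sigma,\tau)$ if there is a walk from $\sigma$ to $\tau$ whose states after $\sigma$ spell the $2u$ node visits of $w$. For each such $w$ and $\omega$, fix one walk. Its *loaded states* are the $b$ states at the last pickups of the trips. Let $C_\omega(w)$ be the class of words that fit $\omega$ and have the same sequence of loaded states as $w$. For fixed $\omega$, the words that fit $\omega$ are partitioned into at most $M^b$ classes.

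For each plan $S$, with words $w_1,\dots,w_g$, fix a run of $R(S)$. Let $\sigma_0$ be its first state and $\sigma_j$ its state at the end of block $j$. With $\omega_j=(\sigma_{j-1},\sigma_j)$, define the *box*

$$B(S)=C_{\omega_1}(w_1)\times\dots\times C_{\omega_g}(w_g)\subseteq\mathcal S.$$

**Lemma 2.** Let $S$ and $S'\in B(S)$ be plans. The nodes can be placed on a line so that $z_H^{\rm int}\le2m$ and $z_2\ge\frac1Q\sum_{i\in P}|t_S(i)-t_{S'}(i)|$.

**Proof.** Using the fixed walks between $\sigma_0,\dots,\sigma_g$ gives runs of $R(S)$ and $R(S')$ with the same $m$ loaded states. Start along the first run, and change from one run to the other at every loaded state. The resulting column picks up $S_t$ and delivers $S'_t$ when $t$ is odd. It picks up $S'_t$ and delivers $S_t$ when $t$ is even.

In either plan, the odd sets partition $P_1$ and the even sets partition $P_0$. The column therefore visits each node exactly once and is an integer solution of (1). Place the nodes of its trip $t$ at point $t$, and both depots at point $0$. The column costs $2m$, and $c_{i,n+i}=|t_S(i)-t_{S'}(i)|$. Now apply Lemma 1. □

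### 3.2 Finding two distant plans

Let $S$ be a uniformly random plan. We show that its box contains many plans, and that very few members of the box are close to $S$.

**Lemma 3.** With probability at least $3/4$, at least a fraction $16^{-n}$ of the members of $B(S)$ are plans.

**Proof.** For fixed $(\sigma_0,\dots,\sigma_g)$, distinct boxes are disjoint. Those in which the fraction of plans is below $16^{-n}$ thus contain at most $16^{-n}|\mathcal S|$ plans in total. There are at most $M^{g+1}\le4^n$ choices of $(\sigma_0,\dots,\sigma_g)$, and $S\in B(S)$. By (3), the probability of failure is at most $(e/4)^n\le1/4$. □

Call request $i$ *far from block $j$* if $t_S(i)$ differs by more than $\varepsilon m$ from every trip index in that block. Let $f_j(w')$ be the number of distinct requests of a word $w'$ that are far from block $j$. Let $F_j\le 1$ be the average of $\varepsilon^{f_j(w')}$ over $w'\in C_{\omega_j}(w_j)$.

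**Lemma 4.** With probability at least $3/4$, $\prod_{j=1}^gF_j\le32^{-n}$.

**Proof.** Fix $j$ and condition on $w_j=w$. Call a word *new* if it contains at least $\alpha u/2$ distinct requests that do not occur in $w$.

Consider a fixed new word $w'$, and choose $\lceil\alpha u/2\rceil\le u$ of these requests. Each trip has $Q$ places. The requests outside $w$ are assigned uniformly to the remaining places of their parity. Reveal the places of the chosen requests one at a time. At each step, at least $n/2-u/2-u\ge n/4$ places of the required parity are free, and at most $2\varepsilon n$ of them are within $\varepsilon m$ trips of the block. Each request therefore fails to be far with conditional probability at most $8\varepsilon$. It follows that

$$\mathbb E\big[\varepsilon^{f_j(w')}\,\big|\,w_j=w\big]\le(8\varepsilon+\varepsilon)^{\alpha u/2}.\tag{4}$$

We next count the words that are not new. By (2), the set of their requests outside $w$ can be chosen in at most

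$$\sum_{s\le\alpha u/2}\binom ns\le\Big(\frac{2em}{\alpha b}\Big)^{\alpha u/2}\le m^{\alpha u/2}$$

ways. Each of the $b$ sets can then be chosen in at most $\binom{2u}Q\le(2eb)^Q$ ways. At most $\Gamma=m^{\alpha u/2}(2eb)^u$ words are therefore not new.

Now remove the conditioning. The word $w_j$ is uniform among the simple words. There are at least $(m/4)^u$ of these, since at least $n/4$ requests are available for each successive set. For a fixed pair $\omega$, the values $1/|C_\omega(w)|$ sum to one over each class. Hence

$$\mathbb E\Big[\frac{\mathbf 1\{w_j\text{ fits }\omega\}}{|C_\omega(w_j)|}\Big]\le\frac{M^b}{(m/4)^u}\le(4m^{-\alpha})^u,\tag{5}$$

where the ratio is read as zero if $w_j$ does not fit $\omega$.

The pair $\omega_j$ may depend on the whole plan. We therefore bound $F_j$ by the sum of the corresponding averages over all pairs $\omega$ that $w_j$ fits. There are $M^2\le4^u$ pairs, and for each of them $C_\omega(w_j)$ depends only on $w_j$. Applying (4) to the new words and (5) to the others gives

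$$\mathbb E[F_j]\le4^u\Big((9\varepsilon)^{\alpha u/2}+\Gamma\,(4m^{-\alpha})^u\Big)=\big(4(9\varepsilon)^{\alpha/2}\big)^u+\big(32\,e\,b\,m^{-\alpha/2}\big)^u\le2\cdot2^{-12u}.$$

By Markov's inequality, $F_j>2^{-10u}$ has probability at most $2^{1-2u}\le1/8$. By a second application, the probability that this occurs for at least $g/2$ blocks is at most $1/4$. Otherwise $\prod_jF_j\le2^{-5ug}=32^{-n}$. □

**Proposition 1.** For every $\alpha\in(0,1)$ there are $\gamma>0$ and $m_0$ with the following property. Let $Q\ge1$, let $m\ge m_0$ be a power of two, and let $H$ be a pricing network for $I(Q,m)$ with at most $m^{(1-\alpha)Q}$ states. Then the nodes can be placed on a line so that

$$z_H\le z_H^{\rm int}\le2m\qquad\text{and}\qquad z_2\ge\gamma m^2.$$

**Proof.** Choose a plan $S$ for which the conclusions of Lemmas 3 and 4 both hold. For $S'=(w'_1,\dots,w'_g)$, put $f(S')=\sum_jf_j(w'_j)$. The average of $\varepsilon^{f(S')}$ over $B(S)$ is $\prod_jF_j\le32^{-n}$. Its average over the plans in $B(S)$ is therefore at most $16^n\cdot32^{-n}=2^{-n}$.

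Consequently, some plan $S'\in B(S)$ has $f(S')\ge n/\log(1/\varepsilon)$. Since $S'$ is a plan, the requests counted by $f(S')$ are distinct. Each satisfies $|t_S(i)-t_{S'}(i)|>\varepsilon m$. Lemma 2 gives the result with $\gamma=\varepsilon/\log(1/\varepsilon)$. □

The resulting ratio $z_2/z_H^{\rm int}=\Omega(n/Q)$ has the largest possible order. Indeed, suppose that the costs are metric and the depots coincide. The columns of any integer solution of (1) can be joined into a closed walk through all nodes. Two laps of this walk serve any $Q$ requests, so $z_2\le z^*\le2m\,z_H^{\rm int}$. This holds even for the network with one state per node.

## 4 Valid Inequalities

Proposition 1 does not allow cuts, and for large $m$ its solution violates rounded capacity inequalities. To obtain a result that allows cuts, we first show that most known inequalities depend on the feasibility of very few routes.

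A *path system* is a set of paths from $0$ to $2n+1$ whose interiors partition $P\cup D$. An inequality in the arc variables is *$r$-local* if there is a set $Z\subseteq P\cup D$ with $|Z|\le r$ such that the inequality holds for every path system in which the paths meeting $Z$ are feasible routes. Every $r$-local inequality is valid.

Ropke and Cordeau (2008, Section 4) describe the following families. Here $\delta^+(S)$ and $\delta^-(S)$ are the arcs leaving and entering $S$, and a path is *infeasible* if no feasible route contains it.

*i) Infeasible path inequalities.* For an infeasible path $(i_1,\dots,i_\rho)$, one has $\sum_{s<\rho}x_{i_s,i_{s+1}}\le\rho-2$. The right-hand side can be lowered to $\rho-3$ if the path leads from a pickup $i$ to $n+i$ and is infeasible because of time windows.

*ii) Fork inequalities.* Consider nodes $i_1,\dots,i_\rho$ and subsets $S,T_1,\dots,T_\rho$ of $P\cup D$, with $i_{s+1}\notin T_s$. Suppose that every path $(i,i_1,\dots,i_s,j)$ with $i\in S$ and $j\in T_s$ is infeasible. The outfork inequality is
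$$\sum_{i\in S}x_{i,i_1}+\sum_{s<\rho}x_{i_s,i_{s+1}}+\sum_{s\le\rho}\sum_{j\in T_s}x_{i_s,j}\le\rho,$$
and the infork inequality is its mirror image.

*iii) Rounded capacity inequalities.* These have the form $x(\delta^+(S))\ge\kappa(S)$ for nonempty $S\subseteq P\cup D$. If the total load of all requests is at most $Q$, then $\kappa(S)=1$.

*iv) 2-path inequalities.* One has $x(\delta^+(S))\ge2$ if no feasible route visits all nodes of $S\subseteq P\cup D$ consecutively.

*v) Reachability inequalities.* Let $T\subseteq S\subseteq P\cup D$, where $T$ is *conflicting*, i.e., no feasible route visits two of its nodes. Then $x(\delta^-(S)\cap A_T^-)\ge|T|$ and $x(\delta^+(S)\cap A_T^+)\ge|T|$. The sets $A_T^-$ and $A_T^+$ contain the arcs that a feasible route can use before and after a node of $T$, respectively.

*vi) Precedence inequalities.* If $i,2n+1\in S$ and $0,n+i\notin S$, then $x(\delta^+(S))\ge1$. The strengthened form counts only arcs that a feasible route can use between $i$ and $n+i$.

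**Proposition 2.** The inequalities of families *i)*, *ii)*, *iv)* and *vi)* are 1-local. A rounded capacity inequality with $\kappa(S)=1$ is 0-local, and a reachability inequality is $|T|$-local.

**Proof.** Consider a path system. If it violates the first form of *i)*, then one of its paths contains the infeasible path. We take for $Z$ any one non-depot node of the latter.

For the second form, take $Z=\{i\}$. If at most one arc is missing, the remaining arcs lie on a subpath starting at $i$ or on a subpath ending at $n+i$. They all belong to the feasible route through $i$. Completing this route with single-request routes gives a feasible solution that violates a valid inequality, which is impossible.

In an outfork inequality, the arcs entering $i_1$ contribute at most one, and so do the arcs leaving each $i_s$. In a violation, all $\rho+1$ contributions equal one. The path through $i_1$ then contains some $(i,i_1,\dots,i_s,j)$ with $i\in S$ and $j\in T_s$, so $Z=\{i_1\}$ suffices. Inforks are symmetric.

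Every path system has $x(\delta^+(S))\ge1$ for nonempty $S\subseteq P\cup D$, with equality only if one path visits $S$ consecutively. This settles *iii)*, and also *iv)* with $Z$ any one node of $S$.

For *v)*, take $Z=T$. The feasible routes through the nodes of $T$ are distinct. Each enters $S$ by an arc of $A_T^-$ and leaves it by an arc of $A_T^+$. For *vi)*, take $Z=\{i\}$. The route through $i$ leaves $S$ between $i$ and $n+i$. □

These cuts provide a weak guarantee whatever the network.

**Proposition 3.** For any pricing network, a solution of (1) that satisfies the rounded capacity and precedence inequalities costs at least $z^*/(3n)$.

**Proof.** By flow conservation and $\kappa(S)\ge1$, we have $x(\delta^-(S))=x(\delta^+(S))\ge1$ for nonempty $S\subseteq P\cup D$. Furthermore, adding $2n+1$ to a set or removing $0$ from it does not increase its outflow. The precedence inequalities thus apply to every cut separating $i$ from $n+i$.

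By the max-flow min-cut theorem, the capacities $x$ support a unit flow from $0$ to $i$, one from $i$ to $n+i$, and one from $n+i$ to $2n+1$. By the triangle inequality, each of $c_{0i}$, $c_{i,n+i}$ and $c_{n+i,2n+1}$ is at most the cost of $x$. Serving every request by its own route proves the claim. □

## 5 Branch-and-Cut-and-Price with a Relaxed Pricing Problem

We now construct many cheap integer solutions of (1) such that the midpoint of any two satisfies all $r$-local inequalities. A branching tree must then separate every pair of them.

### 5.1 Instances

The instance $J(h,r,k,\ell,L)$ has integer parameters $h,r\ge2$, $k\ge11$ and $\ell,L\ge1$. Loads equal one and the capacity is $n$. Each node $i$ has a service time $d_i$, with $d_0=0$, and $t_{ij}=d_i$ for all $j$. Put

$$\Theta=24r(r+1)k(\ell+2),\qquad\Delta=(h+1)\Theta.$$

The depot windows are $[0,2hL\Delta]$. The time $s\Delta$ is called *stage* $s$, for $0\le s<2hL$. For $s\ge1$, stage $s$ is preceded by the *gap* $[s\Delta-\Theta,s\Delta)$.

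*Main requests.* Each *period* $j=0,\dots,L-1$ has $kh$ main requests. Their pickup window is $[2jh\Delta,(2jh+h-1)\Delta]$, and their delivery window is the same interval shifted by $h\Delta$. Their nodes have service time $\Delta-\Theta=h\Theta$. A service that starts at a stage thus ends when the next gap begins.

*Auxiliary requests.* A *twin pair* at time $t$ consists of two requests, numbered 0 and 1. Both have pickup window $[t,t]$, delivery window $[t+1,t+1]$ and unit service times. A route can serve at most one of them, and must visit its two nodes consecutively. Each gap is filled with twin pairs, one every two time units, grouped consecutively as follows:

- a *switch* consists of $\ell+2$ twin pairs;
- a *pass* consists of $k$ switches, one belonging to each $v\in\{1,\dots,k\}$;
- a *round* consists of two passes, numbered 0 and 1;
- a *stretch* consists of $6r$ rounds, and a gap consists of $r+1$ stretches.

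The number of requests is of order $r^2hk\ell L$.

**Lemma 5.** On this instance, an SP2 column has at most $h$ main requests open at once, and the SP2 network has width at most $(ek)^h$. All inequalities of families *i)*–*vi)* are 2-local.

**Proof.** Starting $h+1$ main services takes a time span of at least $h^2\Theta$, whereas a main window has length $(h^2-1)\Theta$. The periods occupy disjoint time intervals. Hence at most $h$ main requests are open, and their period is determined by the time. An auxiliary request is open only at its own pickup node. The width is therefore at most $\sum_{s\le h}\binom{kh}s\le(ek)^h$.

Any two requests that are not twins can share a route: serve the main nodes at distinct stages, which is possible since $h\ge2$. Conflicting sets thus have at most two nodes. Moreover, $\kappa(S)=1$ for all $S$, so Proposition 2 applies. □

We use *two-sided costs*. Each node of $P\cup D$ is placed at point 0 or point 1, and arcs between these nodes cost their length. Every arc between such a node and a depot costs $c_0\ge0$. The triangle inequality holds because no path passes through a depot. For $c_0=1/2$, the costs are distances on a line with the depot in the middle.

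### 5.2 Cheap integer solutions

Let $H$ be a pricing network for this instance of width $W\le(k/11)^h$, and put $\Lambda=\lceil2^\ell/W^2\rceil$. An auxiliary node has a single possible time, so it carries at most $W$ states. The construction has four steps.

*Step 1: choosing the traversals.* A string in $\{0,1\}^\ell$ defines a *traversal* of a switch. It serves twin 0 in the first and last pairs, and the twins named by the string in the inner pairs. All traversals have the same first and last node.

For states $\sigma,\tau$ at these two nodes, let $U(\sigma,\tau)$ be the set of traversals spelled by walks from $\sigma$ to $\tau$. The sets with fewer than $\Lambda$ members cover at most $W^2(\Lambda-1)<2^\ell$ traversals. We can therefore fix in each switch a *reference traversal* such that every set $U(\sigma,\tau)$ containing it has at least $\Lambda$ members.

*Step 2: splicing two assignments.* Divide the main requests of each period into groups $0,\dots,h-1$ of size $k$. Group $s$ of period $j$ will be picked up at stage $2jh+s$ and delivered at stage $2jh+h+s$. An *assignment* $\varphi$ maps each group bijectively to the vehicles $1,\dots,k$. The route $R_v(\varphi)$ serves the requests assigned to $v$ at these stages, and follows the reference traversal in every switch of $v$. It is feasible, and we fix one of its runs.

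In each period, consider the gap between the last pickup stage and the first delivery stage. The *gate* of $v$ in that period is the first node visited by $R_v(\varphi)$ in this gap. It is auxiliary and does not depend on $\varphi$. The *signature* of $\varphi$ lists the states of the fixed runs at all $kL$ gates.

Let $\mu=khL$ be the number of main requests. There are $(k!)^{hL}\ge(k/e)^\mu$ assignments and at most $W^{kL}\le(k/11)^\mu$ signatures. Some signature is thus shared by at least $(11/e)^\mu>4^\mu$ assignments. Let $\varphi$ be one of them. The number of assignments that differ from $\varphi$ on fewer than $\mu/\log k$ requests is at most $2^\mu k^{\mu/\log k}=4^\mu$. Hence some $\varphi'$ with the same signature differs from $\varphi$ on at least $\mu/\log k$ requests.

For each $v$, start along the run of $R_v(\varphi)$, and change between it and the run of $R_v(\varphi')$ at every gate. This gives a run of a column $p_v$. In each period, all pickups follow one assignment and all deliveries follow the other. The columns $p_1,\dots,p_k$ therefore cover each main node exactly once. At least $\mu/\log k$ requests have their two nodes on different columns.

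*Step 3: choosing the costs.* Give each vehicle a side $\lambda(v)\in\{0,1\}$. Place the main nodes of $p_v$, and all nodes in the switches of $v$, at point $\lambda(v)$. A uniformly random $\lambda$ separates two given vehicles with probability $1/2$. We can thus fix $\lambda$ so that at least $\mu/(2\log k)$ main requests have $c_{i,n+i}=1$. By Lemmas 1 and 5,

$$z_2\ge\frac{kL}{2\log k}.\tag{6}$$

*Step 4: completing the solutions.* In each switch of $v$, the run of $p_v$ spells the reference traversal between some states $\sigma$ and $\tau$. Number $\Lambda$ distinct members of $U(\sigma,\tau)$. For $a=1,\dots,\Lambda$, replace the reference traversal in every switch by member $a$. The resulting $k$ paths are still columns of $H$.

One twin in each pair remains to be served. We serve these twins with two further routes, *ferry* 0 and *ferry* 1. In pass $\pi\in\{0,1\}$ of a round, the remaining twins in the switch of $v$ go to ferry $(\lambda(v)+\pi)\bmod2$. In every round, each vehicle therefore shares exactly one switch with each ferry. The ferries are feasible routes and hence columns.

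We have obtained integer solutions $y^1,\dots,y^\Lambda$ of (1), with arc vectors $x^1,\dots,x^\Lambda$. The vehicles never change side. A ferry stays on one side within a pass, and there are fewer than $24r(r+1)hL$ passes. Each solution thus costs at most

$$\bar z=2c_0(k+2)+48r(r+1)hL.\tag{7}$$

### 5.3 Midpoints

**Lemma 6.** For $a\ne a'$, the vector $(x^a+x^{a'})/2$ satisfies every $r$-local inequality.

**Proof.** Let $Z$ be the node set associated with the inequality. It suffices to write $x^a+x^{a'}$ as the sum of two path systems in which the paths meeting $Z$ are feasible routes.

Call the $k$ vehicle paths and the two ferry paths *tracks*. The tracks of $x^a$ and $x^{a'}$ differ only inside switches. Two consecutive pairs of a switch are joined either *straight*, from twin 0 to twin 0 and from twin 1 to twin 1, or *crosswise*. The traversals used by $x^a$ and $x^{a'}$ are distinct and both start with twin 0. Every switch therefore has a position where one system is straight and the other is crosswise.

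To *flip* the switch, exchange the connections at one such position between the two systems. This preserves their sum. In each system, a path that enters the switch on one of its two tracks now leaves on the other. Flipping any set of switches yields two path systems, since degrees are preserved and all arcs go forward in the schedule used above.

In each gap, choose one of the $r+1$ stretches that contains no node of $Z$. Removing the chosen stretches divides the horizon into $2hL$ *sections*, each containing one stage. A *piece* is a pair consisting of a track and a section. A vehicle piece contains exactly one main node, the same in both systems, and a ferry piece contains none. For each main node of $Z$, mark its piece. For each auxiliary node of $Z$, mark both pieces that pass through its switch. At most $2r$ pieces are marked.

We next define $k+2$ *itineraries*, each containing one piece per section. The itinerary of vehicle $v$ consists of the pieces containing the main nodes of the feasible route $R_v(\varphi)$. The itinerary of a ferry consists of its own pieces. The itineraries partition the pieces. Select the at most $2r$ itineraries that contain a marked piece.

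Across a chosen stretch, the selected itineraries prescribe an injective map from at most $2r$ tracks to tracks. This map extends to a product of at most $2r$ transpositions. Every transposition is in turn a product of at most three transpositions of a vehicle with a ferry, because

$$(v\ v')=(v\ f)(v'\ f)(v\ f),\qquad(f\ f')=(v\ f)(v\ f')(v\ f)$$

for vehicles $v,v'$ and ferries $f,f'$. Each round has a switch for every vehicle and ferry. The map can therefore be realized by flipping at most one switch in each of the $6r$ rounds of the stretch.

Do this in every chosen stretch. In both resulting systems, each selected itinerary is followed by one path. This path visits either no main node or exactly those of some $R_v(\varphi)$, at their stages. It also serves auxiliary requests at their prescribed times, with each pickup followed directly by its delivery. It is thus a feasible route, and every node of $Z$ lies on such a path. □

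### 5.4 Branching

A *branching tree* associates a convex set of arc vectors with each leaf, and these sets together contain all integer vectors. This covers any sequence of disjunctions $\beta x\le\beta_0$ or $\beta x\ge\beta_0+1$ with integer data. In particular, it covers the rules of Ropke and Cordeau, which branch on the number of vehicles and on the outflow of a node set.

The *bound* of the tree is the minimum, over its leaves, of the value of (1) with the leaf constraint and all $r$-local inequalities added. A tree with one leaf gives the root bound. By Lemma 5, all of families *i)*–*vi)* are included.

**Proposition 4.** Let $H$ be a pricing network for $J(h,r,k,\ell,L)$ of width $W\le(k/11)^h$, and let $c_0\ge0$. There are two-sided costs for which $z_2\ge kL/(2\log k)$, while every branching tree with fewer than $2^\ell/W^2$ leaves has bound at most $2c_0(k+2)+48r(r+1)hL$.

**Proof.** Use the costs of Step 3, which satisfy (6). The tree has fewer than $\Lambda$ leaves, so some leaf contains $x^a$ and $x^{a'}$ with $a\neq a'$. By convexity and Lemma 6, $(y^a+y^{a'})/2$ is feasible at that leaf. By (7), it costs at most $\bar z$. □

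**Corollary 1.** Fix $h,r\ge2$. Call a pricing network *narrow* if its width is at most $30^{-h}$ times that of the SP2 network. Each of the following statements holds on an infinite family of instances with at most $h+1$ requests on board, with all $r$-local inequalities imposed.

*a)* Every narrow network has root bound $O(z_2\log^2n/n)$ for some costs with free depot arcs that satisfy the triangle inequality.

*b)* Every narrow network has root bound $O(z_2\log^{3/2}n/\sqrt n)$ for some costs given by three points on a line.

*c)* For a prescribed constant $K\ge1$, on which the family depends, every narrow network needs $2^{\Omega(n)}$ leaves to reach the bound $z_2/K$, for some costs given by three points on a line.

**Proof.** By Lemma 5 and $11e<30$, a narrow network has $W\le(k/11)^h$. For *a)* and *b)*, let $k$ grow and take $\ell=\lceil2h\log k\rceil$, so that $2^\ell/W^2>1$. With $L=1$ and $c_0=0$, $n$ is of order $k\log k$. With $L=k$ and $c_0=1/2$, $n$ is of order $k^2\log k$. In both cases $z_2/\bar z=\Omega(k/\log k)$.

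For *c)*, take $c_0=1/2$ and fix $k=L$ large enough that (6) and (7) give $z_2/\bar z>K$. As $\ell$ grows, $n$ is of order $\ell$ and $W$ is bounded. □

By Proposition 3, the loss in *a)* is the largest possible up to a factor $O(\log^2n)$.

## 6 Networks That Depend on the Costs

In Propositions 1 and 4 the costs are chosen after the network. The following observation shows that this order cannot be reversed when $Q$ or $h$ is large.

**Proposition 5.** For every instance, cost matrix and $\varepsilon\in(0,1)$, there is a pricing network $H$ of size polynomial in $n$ and $1/\varepsilon$ with $z_H\ge(1-\varepsilon)z_1$.

**Proof.** We may assume $z_1>0$. Removing a request from a feasible route preserves feasibility and does not increase its cost. The SP1 master problem therefore has the same value as its covering version. By duality, there are prizes $\pi_i\ge0$, $i\in P$, with sum $z_1$, such that no feasible route collects more than its cost.

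Put $\nu=\varepsilon z_1/(10n^2)$. Round prizes down and arc costs up to multiples of $\nu$. Let $H$ generate the nonempty depot-to-depot walks with at most $2n+1$ arcs whose rounded prize is at most both $z_1$ and their rounded cost. All feasible routes qualify. A state needs only the node, the number of arcs, and two counters with $O(n^2/\varepsilon)$ values each, since the cost counter can be capped once it reaches $z_1$.

Every column costs at least its true prize minus $(4n+1)\nu$. A solution of (1) collects prize $z_1$ and has total weight at most $2n$. It thus costs at least $z_1-2n(4n+1)\nu\ge(1-\varepsilon)z_1$. □

This network is built from an optimal dual solution of the SP1 master problem, so it does not provide a way to compute the bound.

## 7 Conclusions

The experiments of Ropke and Cordeau show that little is lost on their instances by dropping the visited set. We have shown that, in the worst case, a cost-independent relaxation cannot go much further. With a bounded number of requests on board, the width of SP2 is within a constant factor of a width at which the bound collapses. Their valid inequalities do not prevent this collapse, and branching on arc variables can need exponentially many nodes to repair it.

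The results have three limits. They count states, and do not bound the number of labels that survive dominance. They do not cover state spaces derived from the costs or refined using master solutions. Finally, Proposition 4 uses costs that are not proportional to the travel times, and does not cover inequalities that depend on many routes or cannot be written in the arc variables. A substantially smaller state space with a good worst-case bound would have to rely on cost information, stronger cuts, or restrictions on the instances.
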